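# Variable Elimination Gives Conditionally Optimal Kernel Exponents for Constraint Networks of Bounded Arity and Unbounded Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far polynomial-time preprocessing can shrink a constraint network of bounded arity when the guarantee must follow from the structure of the network. Relations and universes are unrestricted, and we disregard factors polynomial in the universe size $d$. Our lower bounds assume a co-nondeterministic circuit lower bound for Clique, which strengthens both FPT ≠ W[1] and NP ⊄ coNP/poly.

Suppose that a polynomial-time algorithm compresses the networks on each $n$-vertex hypergraph $H$ of some class to $s(H)\,d^{O(1)}$ bits. We show that then, for every $\varepsilon>0$, variable elimination of bounded width leaves only $O(s(H)\,n^{\varepsilon})$ variables and constraints. For every parameter of the constraint graph that is monotone under topological minors, variable elimination yields a polynomial kernel whenever one exists, and it comes arbitrarily close to the optimal exponent. Both results rest on an unconditional structure theorem, which accounts for almost all constraints that survive elimination by two kinds of obstruction.

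## 1 Introduction

Solvers for constraint satisfaction and probabilistic reasoning simplify their input before they search. One of the oldest simplifications is *variable elimination*: the constraints on a variable are joined, and the variable is projected away. This is cheap as long as every eliminated variable has few neighbors [10, 15].

Gaspers and Szeider [19] asked what preprocessing can guarantee under structural restrictions, and measured the guarantee by kernel size. They examined induced width, backdoor size, loop cutset size and other parameters one at a time, and ruled out polynomial kernels for most of them. Their work leads to three general questions.

1. Which structural restrictions admit a polynomial kernel?
2. How small can that kernel be?
3. Which preprocessing method attains this size?

For *solving* networks of bounded arity, the corresponding classification is classical. Assuming FPT ≠ W[1], a recursively enumerable class of constraint graphs is tractable exactly if it has bounded treewidth [22, 23], that is, exactly if elimination of bounded width removes all variables.

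We prove a counterpart for *preprocessing*. As in [22, 23], the arity is bounded and the universe is part of the input. Size bounds may contain a factor polynomial in the universe size $d$. We assume the Nondeterministic Clique Hypothesis (NCH) of Section 2, which says that the absence of $p$-cliques cannot be certified by circuits whose size has an exponent independent of $p$. Under these conditions we obtain the following results.

- On every $n$-vertex hypergraph, the number of constraints left by variable elimination is within a factor $O(n^{\varepsilon})$ of the best guarantee of any polynomial-time preprocessing (Theorem 3 and Corollary 1).
- For every parameter that is monotone under topological minors, variable elimination determines both the existence of a polynomial kernel and its optimal exponent (Theorem 4).
- For a minor-monotone parameter, the existence of a polynomial kernel depends only on its growth on disjoint grids and on complete bipartite graphs (Corollary 2).

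The competing algorithm may be randomized, may inspect the relations in any way, and may output an instance of any problem. Our lower bounds use universes whose size is an arbitrarily small power of the network size. They do not cover the fixed universes considered in [19], for which the first result is false (see the remark in Section 4).

The main step is Theorem 2, which needs no complexity assumption. If elimination leaves $M$ variables and constraints, then the hypergraph contains either $M^{1-\varepsilon}$ disjoint grid minors or disjoint addressable memories with $M^{1-\varepsilon}$ cells in total. We fill these structures with independent Clique instances and show that a compression must pay for almost all of them.

Earlier classifications are of two kinds. The first restricts the relations and takes the number of variables as the parameter. It starts with the tight bounds of Dell and van Melkebeek [13]; see also [7, 26]. The second fixes a graph problem and decides for which minor-closed classes the deletion distance gives a polynomial kernel. This was done for Vertex Cover by Bougeret, Jansen and Sau [6] and for Feedback Vertex Set by Dekker and Jansen [11]. We know of no earlier result that gives the kernel exponent for arbitrary structures.

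Our upper bound is a form of protrusion replacement [5] and uses the marking procedure of Kim et al. [25]. The new part is that its output size is nearly optimal. Geelen and Joeris [20] give a related description, without near-linear bounds, of the minors forced by large highly connected sets.

### Outline

Section 2 fixes the notation and states the hypothesis. Section 3 provides the compression lower bound that we use. Section 4 describes the kernel and proves its near-optimality. Section 5 treats structural parameters, and Section 6 treats Bayesian networks. Section 7 concludes. Theorem 2 is stated in Section 4 and proved in Appendix A.

## 2 Formal Background

Logarithms are binary, and $[n]=\{1,\dots,n\}$. The $t\times t$ grid is $\Gamma_t$, and $m\Gamma_t$ consists of $m$ disjoint copies of it.

Let $H=(V,E)$ be a hypergraph with nonempty edges. Its *rank* is the largest size of an edge, and $\|H\|=|V|+|E|$. In its *constraint graph* $G(H)$, two vertices are adjacent if they lie in a common edge.

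A *network on $H$* over a universe $U$ of size $d\ge2$ has a relation $R_e\subseteq U^e$ for every edge $e$, stored as a table of $d^{|e|}$ bits. It is *satisfiable* if some map $V\to U$ respects all relations. We write $\mathrm{CSP}(H,d)$ for the Boolean function that maps the tables to the answer. A constraint on a subset of an edge can be absorbed into the relation of that edge. In particular, we may give variables individual domains of size at most $d$.

A hypergraph $F$ is a *minor* of $H$ if there are disjoint nonempty *branch sets* $B_u\subseteq V(H)$, for $u\in V(F)$, such that

- each $B_u$ is connected in $G(H)$, and
- for every edge $f$ of $F$, some edge of $H$ meets all $B_u$ with $u\in f$.

For graphs this is the usual notion. A *topological minor* of a graph arises from a subgraph by suppressing vertices of degree two.

An algorithm *compresses* a problem to $s$ bits if it outputs at most $s$ bits, and membership of the output in some fixed language gives the right answer with probability at least $2/3$. Kernelization is the special case in which the algorithm is deterministic and outputs an instance of the same problem.

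We prove lower bounds for circuits. A *compression of length $s$* for a Boolean function $\varphi$ is a circuit with $s$ outputs and additional random inputs, together with a set $A\subseteq\{0,1\}^s$. For each input $x$, with probability at least $2/3$, the output must lie in $A$ exactly if $\varphi(x)=1$. The *size* of a circuit counts all gates, including inputs.

A polynomial-time algorithm that compresses the networks on $H$ to $s$ bits gives a compression for $\mathrm{CSP}(H,d)$ of length $s+1$ and polynomial size. This remains true if the algorithm receives polynomially long advice about $H$, such as a parameter value or a decomposition.

The function $\mathrm{CSP}(K_p,q)$ is the multicolored $p$-clique problem with $q$ vertices of each color.

> **Nondeterministic Clique Hypothesis (NCH).** For every $B$ there is a $p\ge2$ such that, for all sufficiently large $\lambda$, no nondeterministic circuit of size at most $2^{B\lambda}$ accepts exactly the unsatisfiable instances of $\mathrm{CSP}(K_p,2^\lambda)$.

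NCH implies both FPT ≠ W[1] and NP ⊄ coNP/poly. It prescribes no rate at which the exponent grows with $p$. In particular, we do not assume the Exponential Time Hypothesis, for which a refutation was announced in 2026 (see the discussion in [27]).

## 3 Tools for Kernel Lower Bounds

Kernel lower bounds usually encode an OR [4, 18] or an AND [14] of hard instances. Tight exponents for disconnected structures require an AND of ORs, with a bound proportional to the total number of instances. We obtain this by adapting Drucker's method [14], which combines an information bound with the minimax theorem; see also Dell [12].

Write $\operatorname{dist}$ for total variation distance. We use the following known fact.

**Fact 1** ([1, 2]). *Fix $0\le\beta<\alpha\le1$. Given two circuits with uniformly random inputs, the promise problem of deciding whether their output distributions have distance at least $\alpha$ or at most $\beta$ lies in AM ∩ coAM. Hence either answer can be certified by nondeterministic circuits of polynomial size.*

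**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\varphi:\{0,1\}^\nu\to\{0,1\}$, $m\ge1$ and $b\ge2$. Suppose that*
$$\bigwedge_{i\in[m]}\ \bigvee_{j\in[b]}\varphi(x_{ij})$$
*has a compression of size $S$ and length $s\le mb/2000$. Then a nondeterministic circuit of size at most $S^{C_0}$ accepts exactly $\varphi^{-1}(0)$.*

*Proof.* We may assume that $\varphi$ is not constant. The positions $(i,1),\dots,(i,b)$ form *block $i$*.

A *context* selects two distinct positions $(i,j),(i,j')$ in one block, and assigns to each other position either a string or a pair of strings. Given a context, let $P(u,v)$ be the output distribution of the compression on the following input. The selected positions hold $u$ and $v$. A position with a string holds that string. A position with a pair holds one of its two members, chosen by an independent uniform *selector bit*.

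A *test* is a function $\{0,1\}^\nu\to[0,1]$ obtained from
$$\operatorname{dist}(P(u,v),P(u',v'))\qquad\text{or}\qquad 1-\operatorname{dist}(P(u,v),P(u',v'))$$
by fixing a context and three of the four arguments.

**Claim.** *For all distributions $\mu_0$ on $\varphi^{-1}(0)$ and $\mu_1$ on $\varphi^{-1}(1)$, some test $\tau$ satisfies $\mathbb E_{\mu_0}\tau-\mathbb E_{\mu_1}\tau\ge1/12$.*

Suppose not. Since tests are closed under $\tau\mapsto1-\tau$, every test then satisfies
$$|\mathbb E_{\mu_0}\tau-\mathbb E_{\mu_1}\tau|<1/12.\tag{1}$$

Choose a random context as follows. The selected positions are uniform. In each other block, one uniform position receives a string from $\mu_1$. Every remaining position receives two independent strings from $\mu_0$. Independently, draw $x,x',x''$ from $\mu_0$ and $y,y'$ from $\mu_1$. We first show that
$$\mathbb E\operatorname{dist}(P(y,x),P(y,x'))\le\tfrac1{24},\qquad \mathbb E\operatorname{dist}(P(x'',y'),P(x,y'))\le\tfrac1{24}.\tag{2}$$

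The first experiment can be generated in another order. Put a string from $\mu_1$ at a uniform position of *every* block, and put pairs at the other $m(b-1)$ positions. Then choose $(i,j')$ uniformly among the positions with pairs.

Fix the outcome of the first step. The selector bits are independent, so their mutual informations with the output sum to at most $s$. Their average is thus at most $1/1000$. If a uniform bit has mutual information $I$ with the output, then by Pinsker's inequality the two conditional output distributions have distance at most $\sqrt{2I\ln2}$. By concavity, the average distance is at most $\sqrt{2\ln2/1000}<1/24$. The second inequality in (2) is symmetric.

By (1), we may replace $x$ by $y'$ in the first inequality, and $x''$ by $y$ in the second, at a cost below $1/12$ each. Both then involve $P(y,y')$, and the triangle inequality gives
$$\mathbb E\operatorname{dist}(P(y,x'),P(x,y'))<1/4.$$
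Replacing $y$ by $x''$, again by (1), gives
$$\mathbb E\operatorname{dist}(P(x'',x'),P(x,y'))<1/3.$$
But all inputs behind $P(x'',x')$ have answer 0, and all inputs behind $P(x,y')$ have answer 1. The distance is therefore always at least $1/3$. This contradiction proves the claim.

By the minimax theorem, there is a distribution on tests with $\mathbb E_\tau[\tau(x)-\tau(y)]\ge1/12$ for all $x\in\varphi^{-1}(0)$ and $y\in\varphi^{-1}(1)$. Hoeffding's inequality and a union bound give a list of $O(\nu)$ tests whose average $\bar\tau$ satisfies $\bar\tau(x)-\bar\tau(y)\ge1/20$ for all such $x,y$. Let $\vartheta$ be the minimum of $\bar\tau$ on $\varphi^{-1}(0)$.

On input $u$, our circuit guesses a multiple $g\in[0,1]$ of $1/100$ for each test $\tau$ in the list. Using Fact 1, it runs a verifier that can accept if $\tau(u)\ge g$ and must reject if $\tau(u)\le g-1/100$. It accepts if all verifiers accept and the average guess is at least $\vartheta-1/100$.

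If $\varphi(u)=0$, rounding the true values down leads to acceptance. Conversely, acceptance implies $\bar\tau(u)>\vartheta-2/100$, and hence $\varphi(u)=0$. Since $\nu\le S$, the size is bounded by a fixed polynomial in $S$. ∎

The next lemma moves networks along minors. Part (a) is the usual simulation by equality constraints.

**Lemma 1.** *Fix $r\ge2$, and let $F$ be a minor of a hypergraph $H$ of rank at most $r$.*

*(a) Every network on $F$ can be turned into an equisatisfiable network on $H$ over the same universe. Each new table entry is a constant or a fixed conjunction of at most $2^r$ old entries.*

*(b) $F$ is a minor of a hypergraph $H'$ of rank at most $r$ such that $\|H'\|=O(\|F\|)$ and $G(H')$ is a topological minor of $G(H)$.*

*Proof.* For each edge $f$ of $F$, take an edge of $H$ that meets all $B_u$ with $u\in f$. Choose in it one vertex from each of these branch sets, and call the chosen set $f'$. Distinct edges $f$ give distinct sets $f'$.

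(a) Require adjacent vertices of the same branch set to be equal, and impose $R_f$ on $f'$.

(b) Mark the vertices of all sets $f'$, and mark one vertex in every branch set. In each branch set take a minimal tree containing its marked vertices, and suppress the unmarked vertices of degree two. The resulting tree has at most twice as many vertices as marks. Let $H'$ consist of these trees and the edges $f'$. ∎

## 4 Constraint Networks

### 4.1 A Kernel by Variable Elimination

**Definition 1.** A set $X\subseteq V(H)$ is a *$c$-skeleton* if every component $C$ of $G(H)-X$ has treewidth at most $c$ and at most $c$ neighbors. The hypergraph $H_X$ has vertex set $X$. Its edges are the edges of $H$ inside $X$ and the nonempty neighborhoods $N(C)$, with equal sets counted once.

The variables outside a $c$-skeleton can be eliminated so that each has at most $2c$ neighbors when its turn comes. The effect is the following.

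**Lemma 2.** *Fix $c\ge r$. Given a network on a hypergraph $H$ of rank at most $r$ and a $c$-skeleton $X$, one can in polynomial time either detect unsatisfiability or compute an equisatisfiable network on $H_X$. With $M=\|H_X\|$, the new network has $O(M(d^c+\log M))$ bits.*

*Proof.* An edge not inside $X$ meets exactly one component $C$ and lies in $C\cup N(C)$. For each assignment to $N(C)$, dynamic programming over a tree decomposition decides whether it extends to $C$ [3, 10]. Impose the resulting relation on $N(C)$, and intersect relations with equal scopes. Reject if a component without neighbors is unsatisfiable. ∎

**Example 1.** Let $t,m>2c$. Every $c$-skeleton of $m\Gamma_t$ has at least $m$ vertices, since $\Gamma_t$ has treewidth $t$.

The same holds for $K_{t,m}$. Suppose that a vertex on the side of size $m$ lies outside the skeleton, in a component $C$. As $|N(C)|\le c$, at least $c+1$ vertices of the other side lie in $C$. For the same reason, so do at least $c+1$ vertices of the first side. Then $C$ contains $K_{c+1,c+1}$, which has treewidth $c+1$. ⊣

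These two families do not explain why a complete graph keeps quadratically many constraints. For tight bounds we generalize the second one.

**Definition 2.** A *$(t,c,N)$-bank* is a hypergraph whose vertices are $t$ *wires*, some *ports* and some *hubs*. It has $N$ *cells*, which are distinct nonempty sets of at most $c$ ports and together cover all ports. Its edges are

- all pairs of a wire and a port, and
- for each cell $Z$, either $Z$ itself or all pairs $\{h_Z,v\}$ with $v\in Z$, where $h_Z$ is a hub used only by $Z$.

There are no other hubs. If $H$ has a $K_{t,N}$ minor, then it has a bank with $N$ singleton cells as a minor. In general, a bank can have far more cells than vertices.

**Theorem 2.** *Let $r,t\ge2$ and $0<\varepsilon<1$. There are constants $c\ge r$ and $M_0$, and a polynomial-time algorithm that finds, in every hypergraph $H$ of rank at most $r$, a $c$-skeleton $X$ with the following property. If $M=\|H_X\|\ge M_0$, then $H$ has one of the following as a minor:*

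*(A) the graph $m\Gamma_t$ with $m=\lceil M^{1-\varepsilon}\rceil$;*

*(B) a disjoint union of $m$ hypergraphs that are $(t,c,N)$-banks, where $N\ge M^{\varepsilon/10}$ and $M^{1-\varepsilon}\le mN\le M$.*

The proof is in Appendix A.

### 4.2 Kernel Lower Bounds

We first show that a bank stores nearly one bit per cell, however irregular its cells are.

**Lemma 3.** *Fix $t$ and $c$. Consider a $(t,c,N)$-bank whose wires range over $\{0,1\}^\lambda$. Let $z$ be the string formed by some $\ell\ge1$ of the $t\lambda$ wire bits, where*
$$2^\ell\le \frac{N}{c\,(2+2\log N)^c}.$$
*One can give the ports and hubs domains of size $(\log N)^{O(1)}$ such that the following holds. For every $R\subseteq\{0,1\}^\ell$ there is a network on the bank in which an assignment to the wires extends to a solution exactly if $z\in R$. Each table entry is a constant or a fixed entry of the table of $R$.*

*Proof.* Some size $\rho\le c$ is shared by at least $N/c$ cells. Order each of these cells arbitrarily, and store the resulting tuples in a trie of depth $\rho$.

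We prune the trie by the standard uniformization argument. Group the nodes of depth $\rho-1$ by $\lfloor\log(\text{number of children})\rfloor$. Keep the group with the most children, and let $\ell_\rho$ be its value. If there were $N'$ leaves, this group has at least $N'/(2^{\ell_\rho}(2+2\log N))$ nodes. Repeat with the trie of depth $\rho-1$ that has these nodes as leaves.

In the end, every remaining node of depth $j-1$ has at least $2^{\ell_j}$ children, and
$$2^{\ell_1+\dots+\ell_\rho}\ge \frac{N}{c\,(2+2\log N)^\rho}\ge2^\ell.$$
Decrease the $\ell_j$ until they sum to $\ell$, and split $z=z_1\cdots z_\rho$ with $|z_j|=\ell_j$.

For every port $v$ and every $j\in[\rho]$, choose a list $A_j(v)$ of $\ell+c$ independent uniform strings of length $\ell_j$. A cell $(v_1,\dots,v_\rho)$ of the pruned trie *covers* $z$ if $z_j\in A_j(v_j)$ for all $j$.

Fix $z$ and walk down from the root. At step $j$ we look for a child whose port $v$ has $z_j\in A_j(v)$. The children have distinct ports, and the lists with index $j$ have not been inspected before. So the step fails with probability at most $e^{-\ell-c}$. Since $2^\ell c\,e^{-\ell-c}<1$, we can fix the lists so that every $z$ is covered.

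The value of a port $v$ has one *record* for each $j\in[\rho]$ and each wire. Consider the piece of $z_j$ that lies on this wire. If it equals the corresponding piece of a string in $A_j(v)$, the record is that piece. Otherwise the record is $\bot$. A record has at most $\ell+c+1$ possible values. It depends on one wire only, so it can be enforced on the edge between $v$ and that wire. The value of $v$ reveals whether $z_j\in A_j(v)$, and in that case it reveals $z_j$.

The values of the ports of a cell therefore reveal whether the cell covers $z$, and in that case they reveal $z$. For each cell of the pruned trie, forbid the combinations that reveal a string outside $R$. If the cell is an edge, impose this directly. Otherwise let its hub hold copies of the values of its ports, and impose the condition on the hub.

If $z\in R$, nothing forbidden occurs. If $z\notin R$, a cell covering $z$ is violated. ∎

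**Proposition 1.** *Assume NCH. Let $r\ge2$, $a\ge1$ and $0<\varepsilon<1$. There are a constant $c\ge r$ and a polynomial-time algorithm that finds, in every hypergraph $H$ of rank at most $r$, a $c$-skeleton $X$ with the following property.*

*If $M=\|H_X\|$ exceeds a suitable constant, then $H$ has a minor $F$ with $\|F\|=O(M)$ such that the following holds for every $H'$ of rank at most $r$ with minor $F$ and every $d\ge M^\varepsilon$. Every compression for $\mathrm{CSP}(H',d)$ of size at most $M^a$ has length greater than $M^{1-\varepsilon}$.*

*Proof.* Put $B=200\,C_0(a+3)/\varepsilon$, and let $p$ be given by NCH. Put $t=p+\lceil200/\varepsilon\rceil$. Apply Theorem 2 with $r$, $t$ and $\varepsilon/2$, and let $F$ be the minor it provides. Then $\|F\|=O(M)$. Let
$$\lambda=\lfloor(\varepsilon/100)\log M\rfloor.$$
For large $M$ we have $\lambda\ge(\varepsilon/200)\log M$. Let $\varphi=\mathrm{CSP}(K_p,2^\lambda)$. In each of the $m$ grids or banks of $F$ we encode an OR of $b$ instances of $\varphi$.

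*Grids.* Let $b=2$, and use a $p\times p$ subgrid. Each vertex holds a triple $(j,\alpha,\beta)$ with $j\in[2]$ and $\alpha,\beta\in\{0,1\}^\lambda$. Neighbors in a row must agree on $j$ and $\alpha$. Neighbors in a column must agree on $j$ and $\beta$. Diagonal vertices require $\alpha=\beta$. For $x<y$, vertex $(x,y)$ requires that instance $j$ allows $(\alpha,\beta)$ on the variables $x,y$. This network is satisfiable exactly if one of the two instances is.

*Banks.* Let $\ell$ be the largest integer satisfying the inequality of Lemma 3, and put $b=2^{\ell-2\lambda}$. Since $N\ge M^{\varepsilon/20}$ and $2^{2\lambda}\le M^{\varepsilon/50}$, we have $b\ge2$ for large $M$. The first $p$ wires hold values $\alpha_1,\dots,\alpha_p$. The other wires have $(t-p)\lambda\ge\log M\ge\log b$ bits, and $\log b$ of these bits hold an index $j\in[b]$.

For each pair $x<y$ in $[p]$, apply Lemma 3 to $z=(j,\alpha_x,\alpha_y)$ and to the relation "instance $j$ allows $(\alpha_x,\alpha_y)$ on $x,y$". Combine these $\binom p2$ networks by sharing the wires and taking product domains at ports and hubs. The result is satisfiable exactly if one of the $b$ instances is.

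In both cases, for large $M$, all domains have size at most $\max\{2^{2\lambda+1},(\log M)^{O(1)}\}\le d$, and
$$2M\ \ge\ mb\ \ge\ M^{1-\varepsilon/2-\varepsilon/50}/(\log M)^{O(1)}\ \ge\ 2000\,M^{1-\varepsilon}.$$
By Lemma 1(a), we obtain a network on $H'$ that expresses an AND of $m$ ORs of $b$ instances of $\varphi$. These instances have at most $M^2$ bits in total, and every table entry is a constant or a conjunction of $O(1)$ of these bits.

Suppose that $\mathrm{CSP}(H',d)$ has a compression of size at most $M^a$ and length at most $M^{1-\varepsilon}$. Then the AND of ORs has a compression of the same length and of size at most $M^{a+3}$. By Theorem 1, $\varphi^{-1}(0)$ has a nondeterministic circuit of size at most $M^{C_0(a+3)}\le2^{B\lambda}$. For large $M$ this contradicts the choice of $p$. ∎

We can now compare variable elimination with all other preprocessing methods, one hypergraph at a time.

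**Theorem 3.** *Assume NCH. Let $r\ge2$, $a\ge1$ and $0<\varepsilon<1$. There are constants $c,n_0$ and a polynomial-time algorithm that finds, in every hypergraph $H$ of rank at most $r$, a $c$-skeleton $X$ with the following property. If $H$ has $n\ge n_0$ vertices, $d\ge n^\varepsilon$, and $\mathrm{CSP}(H,d)$ has a compression of size at most $n^a$ and length $s\ge1$, then*
$$\|H_X\|\le s\cdot n^\varepsilon.$$

*Proof.* Use Proposition 1 with $a/\varepsilon$ and $\delta=\varepsilon/(r+1)$ in place of $a$ and $\varepsilon$. Let $M=\|H_X\|$. Since $M\le n^{r+1}$, we have $M^\delta\le n^\varepsilon\le d$.

If $M\le n^\varepsilon$, we are done. Otherwise $M$ is large and $n^a\le M^{a/\varepsilon}$. Taking $H'=H$ gives $s>M^{1-\delta}\ge M/n^\varepsilon$. ∎

**Corollary 1.** *Assume NCH. Let $\mathcal H$ be any class of hypergraphs of bounded rank, and let $s:\mathcal H\to[1,\infty)$. Suppose that a polynomial-time algorithm compresses the networks on each $H\in\mathcal H$ to $s(H)\,d^{O(1)}$ bits. Then for every $\varepsilon>0$, variable elimination reduces these networks in polynomial time to $O(s(H)\,n^\varepsilon)$ variables and constraints of bounded arity, where $n=|V(H)|$.*

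*Proof.* Let the bound be $s(H)d^{a'}$, and assume $\varepsilon<1$. Apply Theorem 3 with $\varepsilon'=\varepsilon/(a'+1)$ and $d=\lceil n^{\varepsilon'}\rceil$. The skeleton has the required size. It depends only on $H$, so Lemma 2 applies to it over every universe. ∎

*Remark.* The conclusion of Theorem 3 implies FPT ≠ W[1], so a hypothesis about Clique cannot be avoided. Indeed, if FPT = W[1], then networks on disjoint copies of $K_p$ can be decided in polynomial time with an exponent independent of $p$. Yet for $p>c+1$, every $c$-skeleton meets every copy.

The theorem also fails for constant $d$. Take $H=K_{k,n-k}$ with $k=\lceil\log n\rceil$. An assignment to the small side fails to extend to a vertex $v$ exactly if at most $d$ of its variables already exclude all values of $v$. As in the coloring kernels of Jansen and Kratsch [24], the network thus reduces to $O(k^d)$ forbidden partial assignments. By Example 1, every $c$-skeleton has at least $n-k$ vertices when $n$ is large.

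## 5 Structural Parameters

A *parameter* $\kappa$ assigns to every graph a positive integer or $\infty$. The value $\infty$ serves to restrict the class of graphs. We call $\kappa$ *monotone* if it does not increase when passing to a topological minor. This covers all minor-monotone parameters, as well as maximum degree and cutwidth, and it is preserved by sums and maxima.

> **$r$-CSP**$(\kappa)$
>
> *Instance:* A network of arity at most $r$, over a universe of size $d$, whose constraint graph $G$ has finite $\kappa(G)$.
>
> *Parameter:* The integers $k=\kappa(G)$ and $d$.
>
> *Question:* Is the network satisfiable?

For monotone parameters the factor $n^\varepsilon$ disappears. In the next theorem, the algorithms and all hidden constants may depend on $\varepsilon$.

**Theorem 4.** *Assume NCH. Let $r\ge2$, let $\kappa$ be monotone, and let $\alpha\ge0$. The following are equivalent.*

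1. *For every $\varepsilon>0$, a polynomial-time algorithm compresses $r$-CSP$(\kappa)$ to $k^{\alpha+\varepsilon}d^{O(1)}$ bits.*
2. *For every $\varepsilon>0$ there is a $c$ such that every hypergraph $H$ of rank at most $r$ has a $c$-skeleton $X$ with $\|H_X\|=O(\kappa(G(H))^{\alpha+\varepsilon})$.*
3. *For every $\varepsilon>0$, instances of $r$-CSP$(\kappa)$ can be reduced in polynomial time to equisatisfiable binary networks with $O(k^{\alpha+\varepsilon})$ variables and constraints over a universe of size $d^{O(1)}$.*

The reduction in (3) is a polynomial kernel in the strict sense whenever $\kappa(G)$ is polynomially bounded in $|V(G)|$.

*Proof.* Statement (3) implies (1), since the names of the variables cost only a logarithmic factor.

Each of (1) and (2) implies the following statement. For (2), we use Lemma 2 with the skeleton as advice.

$(*)$ For every $\varepsilon>0$ there is an $a\ge1$ such that, for all $d$ and all $H$ of rank at most $r$ with finite $\kappa(G(H))$, the function $\mathrm{CSP}(H,d)$ has a compression of size at most $(\|H\|d)^a$ and length at most $\kappa(G(H))^{\alpha+\varepsilon}d^a$.

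It remains to derive (2) and (3) from $(*)$. Fix $\varepsilon$ and $a$, and choose $0<\delta<1/(a+1)$ so small that
$$\frac{\alpha+\varepsilon}{1-(a+1)\delta}\le\alpha+2\varepsilon.$$
Run the algorithm of Proposition 1 with $3a$ and $\delta$ in place of $a$ and $\varepsilon$. Let $k=\kappa(G(H))$ be finite, and suppose that $M=\|H_X\|$ is large.

Apply Lemma 1(b) to the minor $F$ from the proposition. We obtain $H'$ with $\|H'\|=O(M)$, and monotonicity gives $\kappa(G(H'))\le k$. For $d=\lceil M^\delta\rceil$ we have $(\|H'\|d)^a\le M^{3a}$. Hence Proposition 1 and $(*)$ give
$$M^{1-\delta}<k^{\alpha+\varepsilon}(2M^\delta)^a,$$
so $M=O(k^{\alpha+2\varepsilon})$. This proves (2), with a skeleton found in polynomial time.

For (3), apply Lemma 2. Then replace each constraint by a new variable that ranges over its tuples and is joined by binary constraints to the variables of its scope. ∎

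**Example 2.** If $\kappa$ is the number of vertices, the optimal exponent is $r$. A large complete $r$-uniform hypergraph has no $c$-skeleton other than its whole vertex set. This agrees with the bound of Dell and van Melkebeek [13].

Now let $r=2$, and let $\kappa$ be the maximum of the number of vertices and the square of the maximum degree. There are at most $k^{3/2}$ edges, and $\sqrt k$ disjoint cliques of order $\sqrt k$ show that the exponent is exactly $3/2$. ⊣

For minor-monotone parameters, the existence of a polynomial kernel can be read off two families of graphs.

**Corollary 2.** *Assume NCH. Let $r\ge2$, and let $\kappa$ be minor-monotone. Then $r$-CSP$(\kappa)$ can be compressed in polynomial time to $(kd)^{O(1)}$ bits if and only if there are $t\ge2$ and $\gamma>0$ such that, for all large $m$,*
$$\kappa(m\Gamma_t)\ge m^\gamma\qquad\text{and}\qquad\kappa(K_{t,m})\ge m^\gamma.$$

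*Proof.* If the compression exists, then Theorem 4 gives $c$-skeletons of size polynomial in $\kappa$ for some $c$. Apply Example 1 with $t=2c+1$.

Conversely, apply Theorem 2 with this $t$ and $\varepsilon=1/2$, and let $M$ be large. In case (A), $k\ge M^{\gamma/2}$. In case (B), a bank with $x$ ports has at most $(x+1)^c$ cells. So $G(H)$ has a $K_{t,x}$ minor with $x\ge M^{1/(20c)}-1$. In both cases $M$ is polynomially bounded in $k$, and Lemma 2 applies. ∎

For instance, treewidth, feedback vertex number and vertex cover number fail the condition, as they are at most $t$ on $K_{t,m}$. The feedback edge number satisfies it.

## 6 Bayesian Reasoning

A Bayesian network on a directed acyclic graph $D$ gives the distribution of each variable conditional on its parents. Let $H(D)$ be the hypergraph with one edge for each variable, consisting of the variable and its parents. Distinct variables give distinct edges. We consider a version of the positive inference problem of [19] with general domains and evidence.

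> **Positive-Evidence**
>
> *Instance:* A Bayesian network on $D$ with rational tables and $d$ values per variable, and a set of admissible values for each variable.
>
> *Question:* Is there a positive probability that all variables take admissible values?

The admissible tuples of positive conditional probability form a constraint network on $H(D)$. We call it the *support network*. It is satisfiable exactly if the answer is yes.

**Corollary 3.** *Assume NCH. Let $\mathcal D$ be a class of directed acyclic graphs of bounded in-degree. Suppose that a polynomial-time algorithm compresses Positive-Evidence on each $D\in\mathcal D$ to $s(D)\,d^{O(1)}$ bits, where $s(D)\ge1$. Then for every $\varepsilon>0$, variable elimination reduces the support network in polynomial time to $O(s(D)\,|V(D)|^\varepsilon)$ variables and constraints of bounded arity.*

*Proof.* Take any constraint network on $H(D)$ and add an inadmissible value $\bot$. If a parent of $v$ has the value $\bot$, let $v$ have it too. Otherwise let $v$ be uniform over $\bot$ and the values that its relation allows, given the parents. The evidence has positive probability exactly if the constraint network is satisfiable.

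Thus $\mathrm{CSP}(H(D),d)$ has compressions of polynomial size and length $s(D)d^{O(1)}$. Apply Theorem 3 as in Corollary 1. ∎

## 7 Conclusion

Under NCH, for bounded arity and up to factors polynomial in the universe size, variable elimination gives nearly the best preprocessing guarantee that structure can provide. For monotone parameters, finding the kernel exponent becomes a combinatorial question about skeletons. Substantially better guarantees must restrict the relations or the universe.

Three questions remain. For fixed universes, the remark in Section 4 shows that another method is needed, and resolution is a natural candidate. For unbounded arity, the answer will depend on how relations are represented. Finally, Fomin and Golovach [16] recently based the classical lower bounds for deterministic kernels on NP ≠ coNP. It would be interesting to know whether a uniform version of NCH suffices here.

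## A Appendix: Proof of Theorem 2

Put $\theta=\varepsilon/5$, $h=\lceil1/\theta\rceil$, $T=t^2h$ and $G=G(H)$. Hidden constants depend only on $r,t,\varepsilon$. We write polylog for $(\log M)^{O(1)}$ and assume throughout that $M$ is large. We use three known results.

- Graphs without a $\Gamma_t$ minor have treewidth at most some $w=w(t)$ [28].
- If a graph has no $m\Gamma_t$ minor, then deleting $O(m\log(m+1))$ suitable vertices destroys all its $\Gamma_t$ minors [8].
- If $\mathrm{opt}$ deletions suffice to destroy all $\Gamma_t$ minors, then $O(\mathrm{opt}\cdot\log^{3/2}(\mathrm{opt}+1))$ such deletions can be found in polynomial time [17, Theorem 3].

Let $c=\max\{r,\,T+2w+2\}$.

### A.1 Finding the skeleton

Use the last result to find a set $X_0$ such that $G-X_0$ has no $\Gamma_t$ minor. The next lemma follows the marking procedure of Kim et al. [25].

**Lemma 4.** *One can find in polynomial time a $c$-skeleton $X\supseteq X_0$ and disjoint connected sets $C_1,\dots,C_g$ in $G-X_0$, each with at least $T$ neighbors in $X_0$, such that*
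$$g\le|X|\le|X_0|+2(w+1)g.$$

*Proof.* Compute a rooted tree decomposition of $G-X_0$ of width at most $w$ [3]. Let $V_x$ be the union of the bags at and below the node $x$. Call a connected set *rich* if it has at least $T$ neighbors in $X_0$.

Start with $Z=\emptyset$. While possible, choose a deepest node $x$ such that $G[V_x\setminus Z]$ has a rich component. Record this component, mark $x$, and add the bag of $x$ to $Z$.

Consider the moment when $x$ is chosen. A rich set in $G-X_0-Z$ that meets $V_x$ must meet the bag of $x$. Otherwise it would lie in $V_y$ for a child $y$ of $x$, contrary to the choice of $x$. Hence the recorded set meets the bag of $x$, and all sets recorded later avoid $V_x$. So the recorded sets are disjoint, and each contains a vertex of the final $Z$. At the end, $G-X_0-Z$ has no rich component.

Close the $g$ marked nodes under least common ancestors, which gives at most $2g$ nodes. Let $X$ consist of $X_0$ and the bags of these nodes. Each component of the tree without these nodes is adjacent to at most two of them. A component of $G-X$ therefore has at most $2(w+1)$ neighbors in $X\setminus X_0$. It has fewer than $T$ neighbors in $X_0$ and treewidth at most $w$. ∎

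The algorithm outputs $X$. Let $M=\|H_X\|$. The rest of the proof is an existence argument.

### A.2 Constructing wires

A *link system* consists of a set $Y\subseteq V(H)$ of at most $M$ *terminals* and a list of at most $M$ *links*. Each link has a nonempty *scope* of at most $c$ terminals. Either the link is *direct*, meaning that its scope is an edge of $H$, or it has a *body*. A body is a connected set in $G-Y$ that is adjacent to every terminal of the scope. Different bodies are disjoint.

Fix a link system. Let $Q$ be the graph on $Y$ in which two terminals are adjacent if they share a scope. Put
$$J=\lceil\log M\rceil,\qquad K=J^7,\qquad \Delta=K(1+J).$$
A graph is *$K$-connected* if it has more than $K$ vertices and no separator of fewer than $K$ vertices.

**Lemma 5.** *$Y$ has an ordered partition in which each part is a singleton or induces a $K$-connected subgraph of $Q$, and each terminal has at most $\Delta$ neighbors in later parts.*

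*Proof.* We prove the bound $K(1+\log q)$ for graphs with $q$ vertices by induction. If $q\le K$, take singletons. If the graph is $K$-connected, take one part.

Otherwise, delete a separator of fewer than $K$ vertices, and let $A$ be a smallest component. Partition $A$ and its complement in the whole graph by induction, and list the parts of $A$ first. A vertex of $A$ has at most $K(1+\log(q/2))+K$ later neighbors. For the other vertices the bound follows directly from the induction hypothesis. ∎

Fix this partition, and call the parts that are not singletons *large*. We label all terminals and links independently at random. Each is *free* with probability $1/2$. Otherwise it receives a uniform *color* in $[t]$ and a uniform *round* in $\{0,\dots,J\}$. Each link also chooses a uniform *home* among the parts that meet its scope.

For a large part $P$ and a color $j$, let $W_j(P)$ consist of

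- the terminals of color $j$ in $P$, and
- the bodies of those links of color $j$ and home $P$ whose scope contains such a terminal.

These sets are pairwise disjoint. They avoid all free terminals and all bodies of free links.

The next lemma adapts the layering argument of Censor-Hillel, Ghaffari and Kuhn [9] for connected dominating sets.

**Lemma 6.** *With probability at least $1-1/M$, for all large parts $P$ and all $j\in[t]$, the set $W_j(P)$ is connected in $G$ and contains a neighbor of every terminal of $P$.*

*Proof.* Fix $P$ and $j$. A terminal of $P$, or a link with home $P$, is *active at time $i$* if it has color $j$ and round at most $i$. We reveal the active objects in order of time. Given the past, each inactive terminal of $P$ and each inactive link meeting $P$ becomes active at the next time independently, with probability at least
$$\pi=\frac1{2ct(J+1)}.$$
Let $Q_i$ be the graph on the terminals active at time $i$ in which two are adjacent if they share a link active at time $i$.

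Each $v\in P$ has at least $K$ neighbors in $Q[P]$. As scopes have size at most $c$, at least $K/c$ of these neighbors are joined to $v$ by pairwise distinct links. Fix such neighbors and links. Call such a neighbor an *anchor* of $v$ if both it and its link are active at time 0. Put $K'=\pi^2K/(2c)=\Theta(J^5)$. By the Chernoff bound, $v$ has at least $K'$ anchors, except with probability $e^{-K'/4}$.

Assume that this holds for all $v\in P$. An active terminal is adjacent in $Q_i$ to its anchors. Hence every component of $Q_i$ has at least $K'$ vertices, and every component of $Q_{i+1}$ contains a component of $Q_i$.

Suppose that $Q_i$ is disconnected, where $i<J$. Assign each active terminal to its own component, and each inactive terminal of $P$ to the component of one of its anchors. Let $A$ be a component, and let $A^+$ be the set of terminals assigned to it.

Both $A^+$ and $P\setminus A^+$ have at least $K'$ vertices, and $K'\le K$. A set of fewer than $K'$ vertices covering all edges of $Q$ between them would be a separator of $Q[P]$. By Kőnig's theorem, these edges therefore contain a matching of size at least $K'$. At least $K'/c$ of the matching edges come from pairwise distinct links.

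If both ends and the link of such an edge are active at time $i+1$, then $A$ is connected in $Q_{i+1}$ to another component of $Q_i$. These events are independent, and each has probability at least $\pi^3$. So $A$ fails to merge with probability at most
$$\exp(-\pi^3K'/c)=\exp(-\Omega(J^2)).$$

Take a union bound over all parts, colors, terminals, times and components. With probability at least $1-1/M$, no failure occurs. Then the number of components at least halves in each step until it is one, so $Q_J$ is connected.

Every edge of $Q_J$ is realized in $G$ by an edge or through a body in $W_j(P)$. Thus $W_j(P)$ is connected. Likewise, every $v\in P$ is adjacent in $G$ to an anchor or to the body of that anchor's link. ∎

Call a labeling *successful* if it has the property in Lemma 6. If a random variable with values in $[0,M]$ has expectation $\mu$, then it is at least $\mu-1$ for some successful labeling.

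### A.3 Constructing banks

All banks below have $t$ wires and cells of size at most $c$.

**Lemma 7.** *Suppose that a link system has $q$ links with pairwise distinct scopes. Then $H$ has as a minor a disjoint union of at most $|Y|$ banks whose total number of cells is at most $q$ and at least $q/\mathrm{polylog}-|Y|-1$.*

*Proof.* The *trace* of a link is the intersection of its scope with the first part that the scope meets. The rest of the scope consists of later neighbors of any one terminal of the trace. So at most $(\Delta+1)^c$ links have the same trace.

Keep one link for each trace, and discard the traces in singleton parts. At least $q/(\Delta+1)^c-|Y|$ links remain. Call such a link *good* if it is free and all terminals of its trace are free. This has probability at least $2^{-c-1}$. Choose a successful labeling in which the number of good links is at least its expectation minus one.

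Every large part $P$ that contains a good trace gives a bank. Its wires have the branch sets $W_1(P),\dots,W_t(P)$. Its cells are the good traces in $P$, and its ports are their terminals. For a direct link, an edge of $H$ contains the cell. For any other link, the body is the branch set of the hub. All these branch sets are disjoint. ∎

**Lemma 8.** *Suppose that a link system has $q$ links, each with a body and a scope of size $T$. Then $H$ has as a minor a disjoint union of at most $|Y|$ banks whose total number of cells is at most $q$ and at least $qM^{-\theta}/\mathrm{polylog}-1$.*

*Proof.* We find disjoint minors $K_{t,N_i}$ in which bodies form the sides of size $N_i$. We distinguish two cases.

*Case 1: at least $q/2$ links have $t$ terminals in one part.* Fix such a part and $t$ such terminals for each of these links. The part is large, since $t\ge2$. Call the link *good* if it is free and the chosen terminals have the colors $1,\dots,t$. This has probability at least $(2t)^{-t}/2$. So some successful labeling has $\Omega(q)-1$ good links. The body of a good link with part $P$ is adjacent to all of $W_1(P),\dots,W_t(P)$. This gives the required minors, at most one for each part.

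*Case 2: at least $q/2$ links have fewer than $t$ terminals in every part.* Each of these links meets at least $T/t=th$ parts. Choose terminals $v_1,\dots,v_{th}$ of its scope from distinct parts, in the order of the parts.

Here we use a different random experiment. Every terminal independently chooses a uniform *level* in $[th]$. If it has neighbors in later parts, it also chooses one of them uniformly as its *successor*. Call a link *good* if each $v_i$ has level $i$ and, for $i<th$, has successor $v_{i+1}$. This has probability at least $(th\Delta)^{-th}$. Fix an outcome with $q'\ge q/\mathrm{polylog}$ good links.

Now take a uniformly random good link, and regard its terminals $v_1,\dots,v_{th}$ as random variables. Let $e_i$ be the entropy of $v_i$. Since $v_i$ determines $v_{i+1}$,
$$\log M\ge e_1\ge\dots\ge e_{th}\ge0.$$
Split the indices into $h$ intervals of length $t$. One of these intervals, say $[i,i']$, has $e_i-e_{i'}\le\theta\log M$. This difference is the conditional entropy of $v_i$ given $v_{i'}$.

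For each value $y$ of $v_{i'}$, let $x(y)$ be a most likely value of $v_i$ given $v_{i'}=y$. A distribution of entropy $e$ has a value of probability at least $2^{-e}$. By Jensen's inequality,
$$\Pr[v_i=x(v_{i'})]\ge2^{-(e_i-e_{i'})}\ge M^{-\theta}.$$

For each $y$, follow successors from $x(y)$ to $y$. This gives $t$ terminals, all adjacent to the body of every good link with $v_i=x(y)$. These sets of terminals are disjoint for different $y$: a common terminal would have the same level in both sets, and would therefore lead to the same $y$. We obtain disjoint minors $K_{t,N_y}$ with $\sum_yN_y\ge q'M^{-\theta}$. ∎

### A.4 Completing the proof

Suppose first that $|X_0|\ge M^{1-4\theta}$, and let $m=\lceil M^{1-5\theta}\rceil$. If $G$ had no $m\Gamma_t$ minor, then $|X_0|=O(m\log^{5/2}m)$, which is less than $M^{1-4\theta}$. So (A) holds.

Now assume that $|X_0|<M^{1-4\theta}$. We obtain disjoint banks with $L\le M$ cells in total, in one of two ways.

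- Suppose that $|X|\ge M^{1-\theta}$. By Lemma 4, $g=\Omega(M^{1-\theta})$ and $g\le M$. Take $Y=X_0$, and make each $C_i$ the body of a link whose scope consists of $T$ of its neighbors in $X_0$. Lemma 8 gives at most $M^{1-4\theta}$ banks with $L\ge M^{1-2\theta}/\mathrm{polylog}$.
- Suppose that $|X|<M^{1-\theta}$. Then $H_X$ has at least $M/2$ edges. Take $Y=X$, and make each edge of $H_X$ the scope of a link. The link is direct if the scope is an edge of $H$. Otherwise its body is a component of $G-X$ with this neighborhood. Lemma 7 gives at most $M^{1-\theta}$ banks with $L\ge M/\mathrm{polylog}$.

In both cases there are at most $LM^{-\theta}\,\mathrm{polylog}$ banks. So the banks with fewer than $2M^{\theta/2}$ cells hold at most $L/2$ cells together. Discard them.

Group the other banks by the largest power of two that does not exceed their number of cells. Keep the group with the most cells. Let $m$ be its number of banks and $N$ its power of two. Reduce each of these banks to exactly $N$ cells, deleting the hubs and ports that become unused. Then $N\ge M^{\theta/2}=M^{\varepsilon/10}$, and
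$$M\ \ge\ mN\ \ge\ \frac{L}{4(1+\log M)}\ \ge\ M^{1-\varepsilon}.$$
So (B) holds, and Theorem 2 is proved. ∎
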